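# Multiple Access with Limited Receiver Memory: Successive Detection Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multiple access and on–off random access channels with random codebooks when the receiver has limited memory. The receiver may scan the codebook repeatedly and perform unlimited computation. We show that, on every such channel, any receiver can be replaced by one that only thresholds single-user likelihood ratios and stores the codewords that pass. The overhead is polynomial in the number of active users. For every memoryless multiple access channel, we then give a single-letter formula for the exponent of the memory needed to decode. The exponent vanishes exactly at the rates reached by successive cancellation. At all other achievable rates, joint decoding of random codes needs exponentially many bits of memory or passes. A further bound, also valid for every channel, covers polynomially many active users. It shows that the signal-to-noise ratio (SNR) saturation of practical on–off detectors cannot be avoided with small memory, and it determines the memory needed for Bernoulli group testing.

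## I. Introduction

A multiple access receiver can detect users one at a time or jointly. Successive interference cancellation (SIC) examines one codeword at a time, while joint detection examines combinations of codewords. Joint detection supports rates that SIC does not, and designers close the gap by changing the transmitters, using time sharing, rate splitting [2] or power control.

Fletcher, Rangan and Goyal [1] met this gap in on–off random access, where the receiver must find which of $n$ users sent their codewords. The guarantees of the practical detectors they surveyed stop improving as the SNR grows, while those of maximum likelihood (ML) detection continue to improve. They recovered the ML scaling with a one-pass detector, sequential orthogonal matching pursuit (SeqOMP), by making the received powers decay exponentially. This leaves a basic question. Is such help from the transmitters necessary, or could a better scanning receiver do without it?

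We answer the question without unproved complexity assumptions, and for arbitrary channels. The receiver makes $P$ passes over the codebook and carries $S$ bits from one codeword to the next. The findings are as follows.

- *One receiver is universal.* Iterated single-user likelihood tests match any other receiver while storing $PS$ times a polynomial in the number of active users many codewords. No assumption is made on the channel.

- *The memory exponent has a single-letter formula.* For every memoryless multiple access channel (MAC), we find the exact exponential growth rate of the smallest sufficient $PS$, with a strong converse. The result also covers a receiver that wants only some of the messages.

- *SIC gives the entire small-memory region.* All messages can be decoded with subexponential $PS$ only at rates in the closure of the SIC region.

- *The obstruction persists with many active users.* In the channel of [1], the minimum signal-to-interference and noise ratio (SINR) that governs SeqOMP governs every receiver with near-linear $PS$. In group testing, we find the memory exponent throughout the conjectured hard regime.

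The closest information-theoretic work is that of Bandemer, El Gamal and Kim [3], who found the rates achievable with random codes and unrestricted decoders. Theorem 2 determines the memory needed at such rates. Evidence for computational gaps in particular channels has come from restricted classes of algorithms: local search [4], first-order methods [5] and low-degree tests [6].

Memory and communication lower bounds are known for specific problems, including sparse regression and mean estimation [7], [8], tensor estimation [9], the needle problem [10] and several planted detection problems [11]. To our knowledge, no earlier work gives a universal receiver or the memory exponent of the MAC. The techniques that we borrow are credited in Appendix A.

Section II describes the model and Section III reviews the known benchmarks. Section IV presents the universal receiver. Section V treats the classic MAC, and Section VI treats many active users. Section VII concludes, and all proofs are in the Appendix.

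## II. Channel and Receiver Model

### A. Problem Formulation

Each user $j\in\{1,\dots,n\}$ has a codeword $\mathbf a_j$ with law $\mu_j$, and the codewords are independent. The *active set* $\mathcal I$ is independent of the codebook and otherwise has an arbitrary law. We write $k=\mathbb E|\mathcal I|$ and assume $k\ge1$.

The output $\mathbf y$ is drawn from a conditional density that depends only on $\mathcal I$ and the active codewords $\mathbf a_{\mathcal I}$. Fading, unknown delays, multipath and quantization can all be included in this density. The receiver forms an estimate $\hat{\mathcal I}$, with error probability $p_{\rm err}=\Pr(\hat{\mathcal I}\ne\mathcal I)$. Logarithms are natural unless marked.

The *score* of a set $J$ of users is

$$\rho_J(\mathbf a_J)=\Pr(J\subseteq\mathcal I)\,\frac{p(\mathbf y\mid J\subseteq\mathcal I,\mathbf a_J)}{p(\mathbf y)},$$

where all other codewords are averaged out. By Bayes' rule, for nonnegative $\varphi$,

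$$\mathbb E\big[1\{J\subseteq\mathcal I\}\varphi(\mathbf a_J)\mid\mathbf y\big]=\int\rho_J\,\varphi\,d\mu_J, \tag{1}$$

where $\mu_J$ is the product law. Single-user detection thresholds $\rho_{\{j\}}$.

### B. Receivers with Limited Memory

**Definition 1.** A *$(P,S)$ receiver* reads the codebook $P$ times in a fixed order and has a state of $S$ bits. After reading a codeword, it replaces the state by any measurable function of the state, that codeword, the time and $\mathbf y$. Its output is a function of $\mathbf y$ and the final state.

Neither computation nor the storage of $\mathbf y$ is charged. Randomization is allowed, since a random string can be appended to $\mathbf y$.

Our lower bounds hold in a stronger model. Partition the users into $t$ *banks*. In a *$C$-bit protocol*, the banks announce $C$ bits in total. The next speaker is determined by $\mathbf y$ and the earlier bits, and its bit may also depend on all of its own codewords. The output is a function of $\mathbf y$ and the announced bits.

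If the banks are intervals of the reading order, a $(P,S)$ receiver gives a protocol with

$$C=tPS, \tag{2}$$

since each bank can announce the state in which it leaves the receiver. We write $p_{\rm col}$ for the probability that some bank contains two or more active users.

### C. Scope of the Model

As in [1], the codebook is random, and the receiver learns it only by reading it. The bounds do not apply to codebooks with a short description, such as linear codes, or to receivers that choose their reading order freely across banks. They concern memory and passes, and do not imply running times superpolynomial in the codebook size.

## III. Performance with Current Detection Methods

Three channels will serve as examples. Table I summarizes their benchmarks and previews our results.

### A. The Classic MAC

There are $K$ senders and the block length is $m$. Sender $i$ has $N_i=\lfloor e^{mR_i}\rfloor$ codewords, with $R_i>0$ and entries drawn i.i.d. from the law of $X_i$. It transmits one of them uniformly at random over a memoryless channel with output $Y$. Each codeword counts as a user in Section II.

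We assume $I(X_1,\dots,X_K;Y)<\infty$. Joint decoding succeeds if

$$\sum_{i\in A}R_i<I(X_A;Y\mid X_{A^c})\quad\text{for all nonempty }A\subseteq[K], \tag{3}$$

where $[K]=\{1,\dots,K\}$ [12]. The closure of the SIC region consists of the rates for which, after some relabeling of the senders,

$$R_i\le I(X_i;Y\mid X_1,\dots,X_{i-1})\quad\text{for all }i. \tag{4}$$

### B. The Gaussian On–Off Channel

In the model of [1],

$$\mathbf y=\sum_{j\in\mathcal I}x_j\mathbf a_j+\mathbf w,$$

where the codewords and the noise are independent $\mathcal{CN}(0,I_m/m)$ vectors. Users are active independently with probability $\lambda=k/n$. Their powers $p_j=|x_j|^2$ are labeled in decreasing order, and $\mathsf{SNR}=\lambda\sum_jp_j$. The minimum SINR is

$$\gamma=\min_\ell\frac{p_\ell}{1+\lambda\sum_{j>\ell}p_j}.$$

Under technical conditions, SeqOMP succeeds when $m-k$ exceeds a logarithmic factor divided by $\gamma$ [1, Thm. 1]. Equal powers give $k\gamma\approx\mathsf{SNR}/(1+\mathsf{SNR})$, which saturates. Exponential power shaping gives $k\gamma\approx\log(1+\mathsf{SNR})$.

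### C. The OR Channel

Here $\mathcal I$ is a uniformly random $k$-subset, and $\mathbf y$ is the entrywise OR of the active codewords. The codewords have $m$ i.i.d. Bernoulli($q$) entries, with $(1-q)^k=1/2$. This is Bernoulli group testing.

Let $m\sim\alpha k\log_2(n/k)$. Detection with $o(k)$ errors is possible for $\alpha>1$ [13], and single-user detection achieves it for $\alpha>1/\log2$ [14]. Whether the interval between these values is computationally hard has been debated [6], [15].

**Table I.** The gap left by successive detection, and the cost of operating in it. See the text for conditions and lower-order terms.

| Channel | Regime | Passes × memory |
|---|---|---|
| Memoryless MAC | (3) holds and (4) fails | $e^{mE}$ with $E>0$ (Theorem 2) |
| Gaussian on–off | $m\gamma=\alpha\log(n/k)$, $\alpha<1$ | at least $k(n/k)^{1-\alpha}$ (Corollary 2) |
| OR | $1<\alpha<1/\log 2$ | $k(n/k)^{1-\alpha\log2}$ (Corollary 3) |

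## IV. Sequential Likelihood Thresholding

### A. Algorithm

In this section, each codeword takes finitely many values, so that it can be stored exactly.

**Algorithm 1 (SeqLT).** The inputs are $\mathbf y$, a threshold $\theta>0$ and a number of passes $r$.

1. Begin with no stored codewords and with the record $Z=\mathbf y$.
2. For each unstored user $j$, let $\mu_j^Z$ be $\mu_j$ conditioned on failing all the tests applied to $j$ so far. Define
$$\rho_j^Z(\mathbf a)=\Pr(j\in\mathcal I,\ \mathbf a_j=\mathbf a\mid Z)\,/\,\mu_j^Z(\mathbf a).$$
3. Scan the codebook, storing each unstored codeword with $\rho_j^Z(\mathbf a_j)>\theta$.
4. Append the newly stored indices and codewords to $Z$. If fewer than $r$ passes have been made, return to step 2.
5. Output the most probable active set given $Z$.

The first pass is single-user detection. Later passes repeat it with the benefit of the stored codewords. Like SeqOMP, the algorithm tests new codewords one at a time. It differs in that storing a codeword does not commit the receiver to declaring it active.

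### B. SeqLT Performance

**Theorem 1.** *Consider any channel of Section II with finitely valued codewords, any partition into banks, and any $C$-bit protocol with error probability $p_{\rm err}$. SeqLT stores at most $k+rk/\theta$ codewords on average, and its error probability is at most*

$$p_{\rm err}+p_{\rm col}+\frac kr+\sqrt{\theta kC}.$$

*Proof:* See Appendix C.

Take $r=\lceil k/\epsilon\rceil$ and $\theta=\epsilon^2/(kC)$. If users are independently active with equal probabilities, then $t=\lceil k^2/\epsilon\rceil$ nearly equal intervals give $p_{\rm col}\le\epsilon$. By (2), SeqLT then comes within $3\epsilon$ of *every* $(P,S)$ receiver while storing

$$O(k^5PS/\epsilon^4)$$

codewords on average.

The overhead does not depend on $n$ or on the channel. When $k$ and the number of bits per codeword are $n^{o(1)}$, SeqLT therefore attains the optimal power of $n$. Sketches, soft estimates and other summaries of the codebook cannot improve on a list of codewords.

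## V. Relations to MAC Capacity

### A. The Memory Exponent

For the MAC of Section III-A, define

$$f(A)=\sum_{i\in A}R_i-I(X_A;Y).$$

This is the exponent of the expected number of tuples of untransmitted codewords, one for each sender in $A$, that are jointly typical with the output. The inputs are independent, so $I(X_i;Y\mid X_A)=I(X_i;Y,X_A)$ increases with $A$. Hence $f$ is submodular.

For $T\subseteq[K]$ and $i\notin T$, let

$$F(T)=\min_{A\subseteq T}f(A),\qquad F_i(T)=\min_{A\subseteq T}f(A\cup\{i\}).$$

Let $A(T)$ be the smallest set attaining $F(T)$. It exists because the minimizers of a submodular function are closed under intersection.

These quantities describe a receiver that knows only the codebooks of the senders in $T$. It can decode the senders in $A(T)$. Among the codewords of a further sender $i$, about $e^{m(F_i(T)-F(T))}$ false ones still look plausible to it.

**Theorem 2.** *Suppose the receiver wants the messages of a nonempty set $\mathcal D\subseteq A([K])$. If $\mathcal D\ne[K]$, assume that $f$ takes distinct values on distinct sets. Define*

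$$E=\max_{T:\ \mathcal D\not\subseteq A(T)}\ \min_{i\notin T}\ \big[F_i(T)-F(T)\big]^+. \tag{5}$$

*For every $\delta>0$ and every reading order, the following hold as $m\to\infty$.*

*(a) There is a $(P,S)$ receiver with $P\le K$ and $S\le e^{m(E+\delta)}$ whose error probability tends to zero.*

*(b) For every $(P,S)$ receiver with $PS\le e^{m(E-\delta)}$, the error probability tends to one.*

*Proof:* See Appendix D.

For $\mathcal D=[K]$, the hypothesis is exactly (3). Smaller sets $\mathcal D$ describe a receiver in an interference network, and the assumption on $f$ excludes only a set of rates of measure zero.

### B. Optimality of Successive Cancellation

**Corollary 1.** *Suppose that (3) holds and all messages are wanted. Then $E=0$ if and only if (4) holds for some ordering of the senders.*

*Proof:* See Appendix D.

For two senders, (5) becomes

$$E=\big[\min\{R_1-I(X_1;Y),\ R_2-I(X_2;Y)\}\big]^+.$$

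The exponent is positive throughout the open triangle between the SIC region and the sum-rate boundary.

### C. Constant Power and Power Shaping

Consider the complex Gaussian MAC with unit noise, Gaussian inputs and a common rate $R$. If all senders have power $p$, then

$$E=\Big[R-\log\Big(1+\frac{p}{1+(K-1)p}\Big)\Big]^+.$$

Indeed, submodularity gives $F_i(T)-F(T)\le f(\{i\})$, with equality at $T=\emptyset$. For two senders near capacity at a total SNR of 20 dB, $PS$ must be about the codebook size raised to the power $0.70$.

With unequal powers, Corollary 1 shows that $E=0$ requires

$$p_i\ge(e^R-1)\Big(1+\sum_{j>i}p_j\Big)$$

in some order. These inequalities imply $1+\sum_ip_i\ge e^{KR}$, with equality only for the geometric profile. Exponential power shaping is thus the only way for these codes to approach the sum capacity with small memory.

## VI. Many Active Users

### A. A General Converse

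The overhead in Theorem 1 matters when $k$ is a power of $n$. The next bound avoids it by using the scores of small groups. The codeword alphabets are again arbitrary.

**Theorem 3.** *Fix $t$ banks, positive integers $k_0$ and $h$, and $\theta>0$. Let $\mathcal G$ be the event that*

- *$|\mathcal I|\le k_0$ and no bank contains more than $h$ active users; and*
- *$\rho_J(\mathbf a_J)\le\theta^{|J|}$ for all $J\subseteq\mathcal I$ with $h\le|J|<2h$.*

*Consider a $C$-bit protocol with $C\ge k_0$ that outputs at most $C$ users. If $\zeta=5etC\theta/h\le1/2$, then*

$$\Pr\big(|\hat{\mathcal I}\cap\mathcal I|\ge h\big)\le\Pr(\mathcal G^c)+2(C+t)e^{k_0}\zeta^h+e^{-C}.$$

*Proof:* See Appendix E.

In applications, $h$ is a small fraction of $k$, $t$ is constant, and $\theta$ is roughly the score of one active user. The theorem then requires $PS$ to be at least of order $k/\theta$, which is the length of the list left by single-user detection.

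For the rest of this section, $k\to\infty$, $\lambda=k/n$, and $k\le n^{1-\kappa}$ for some fixed $\kappa>0$.

### B. SNR Saturation

In the Gaussian on–off channel, let the users form a fixed number of classes. Class $c$ contains a fraction $\pi_c+o(1)$ of the users, with $\pi_c>0$. Its members have power $s_c/k$, where $s_1>s_2>\cdots>0$ are fixed. Then

$$k\gamma\to\Gamma=\min_c\frac{s_c}{v_c},\qquad v_c=1+\sum_{c'\ge c}\pi_{c'}s_{c'}.$$

Let $c_*$ attain the minimum.

**Corollary 2.** *Suppose that $m\gamma\sim\alpha\log(1/\lambda)$ with $\alpha>0$. The following hold with probability tending to one.*

*(a) If $\alpha>1$, a receiver with $P=O(1)$ and $S=O(k\log^2n)$ makes $o(k)$ errors, without knowing the phases of the $x_j$.*

*(b) If $0<\epsilon<1-\alpha$, any receiver with $PS\le k(n/k)^{1-\alpha-\epsilon}$ that outputs at most $2k$ users finds only $o(k)$ of the active users in the classes $c\ge c_*$. This holds even if it knows the phases.*

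*Proof:* See Appendix F.

Part (a) is a variant of known successive decoders [1], [16], included to show that the threshold in (b) is sharp. For equal powers, $\Gamma<1$. No SNR then brings the required $m$ below $k\log(n/k)$ with near-linear $PS$.

The corollary also shows how much power shaping is needed:

$$\Gamma\le\min\big\{\log(1+\mathsf{SNR}),\ 1+\log(s_{\max}/s_{\min})\big\}.$$

To see this, arrange the powers as a decreasing step function $s(u)$ on $[0,1]$ and put $v(u)=1+\int_u^1s$. Since $s\ge\Gamma v$, the function $e^{\Gamma u}v(u)$ is nonincreasing, which gives the first bound. If $\Gamma>1$, it also gives

$$s_{\max}\ge\Gamma v(0)\ge\Gamma e^{\Gamma-1}v(1-1/\Gamma)\ge e^{\Gamma-1}s_{\min}.$$

Reducing $m$ by a factor $\Gamma$ therefore requires a dynamic range exponential in $\Gamma$.

### C. Group Testing

**Corollary 3.** *In the OR channel with $1<\alpha<1/\log2$, the least $PS$ that permits detection with $o(k)$ errors, with probability tending to one, is*

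$$k\,(n/k)^{1-\alpha\log2+o(1)}.$$

*One pass suffices to attain this value.*

*Proof:* See Appendix G.

## VII. Conclusions

For random codebooks, the memory cost of joint detection is the length of the longest list that successive single-user tests are forced to keep. This holds on every channel up to a polynomial in the number of active users, and it gives an exact exponent for every memoryless MAC. It also explains the role of power shaping and rate splitting, which keep these lists short in a way that no small-memory receiver can do alone.

Two questions remain open. One is the best polynomial overhead in Theorem 1. The other is the cost of decoding when the receiver may read codewords in a freely chosen adaptive order.

## Appendix: Proofs

### A. Proof Outline

Fix $\mathbf y$. The codebooks that produce a given string of announced bits form a product of one set per bank, called a *rectangle*. This follows by induction on the number of bits. The converses compare the true probability of a rectangle with its probability when the codewords are redrawn independently.

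Lemma 1 shows that the announced bits are almost useless unless some active codeword has a large score. It uses the information-theoretic method of Bar-Yossef *et al.* [17]. Its subadditivity step is a total variation counterpart of Hellinger distance inequalities in [8], [18]. Theorems 1 and 2 follow by applying the lemma at a point where successive detection has stalled.

Theorem 3 uses a form of the density-restoring partition of Göös, Pitassi and Watson [19]. The partition associates a short list of users with each rectangle. We show that the overlap of this list with $\mathcal I$ cannot cross a forbidden interval, in the spirit of the overlap gap method [4].

### B. A Decoupling Lemma

Call side information $Z$ *admissible* if it contains $\mathbf y$ and determines a set $U$ of users, all codewords outside $U$, and laws $\mu_j^Z$ for $j\in U$, with the following property. Given $(Z,\mathcal I,\mathbf a_{\mathcal I})$, the codewords in $U\setminus\mathcal I$ are independent with these laws.

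As in (1), let the scores $\rho_j^Z$, $j\in U$, satisfy

$$\mathbb E[1\{j\in\mathcal I\}\varphi(\mathbf a_j)\mid Z]=\int\rho_j^Z\varphi\,d\mu_j^Z.$$

In particular,

$$\sum_{j\in U}\int\rho_j^Z\,d\mu_j^Z\le\mathbb E[\,|\mathcal I|\mid Z]. \tag{6}$$

**Lemma 1.** *Let $Z$ be admissible and let $\Pi$ be the string announced by a $C$-bit protocol. There is a string $\tilde\Pi$, generated from $Z$ and independent randomness, such that the total variation distance between $(Z,\mathcal I,\Pi)$ and $(Z,\mathcal I,\tilde\Pi)$ is at most*

$$p_{\rm col}+\Pr\big(\rho_j^Z(\mathbf a_j)>\theta\text{ for some }j\in\mathcal I\cap U\big)+\sqrt{\theta kC}.$$

*Proof:* Fix $Z$. Generate $\tilde\Pi$ by redrawing the codewords in $U$ independently from the $\mu_j^Z$ and running the protocol. Let $P_0$ be the law of this experiment. For $P_0(\pi)>0$, put

$$g_j(\pi,\mathbf a)=\frac{P_0(\pi\mid\mathbf a_j=\mathbf a)}{P_0(\pi)},\qquad \Delta_j(\mathbf a)=\sum_\pi P_0(\pi)\,[1-g_j(\pi,\mathbf a)]^+.$$

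Thus $\Delta_j(\mathbf a)$ is the total variation distance between the laws of $\tilde\Pi$ with and without conditioning on $\mathbf a_j=\mathbf a$. By Pinsker's inequality and the independence of the redrawn codewords,

$$\sum_{j\in U}\int\Delta_j^2\,d\mu_j^Z\le\sum_{j\in U}I_{P_0}(\tilde\Pi;\mathbf a_j)\le H_{P_0}(\tilde\Pi)\le C. \tag{7}$$

Now condition on $(\mathcal I,\mathbf a_{\mathcal I})$ in the true system, and suppose that no bank has two active users. The probability of a rectangle factors over the banks. Admissibility therefore gives

$$\Pr(\Pi=\pi\mid Z,\mathcal I,\mathbf a_{\mathcal I})=P_0(\pi)\prod_{j\in\mathcal I\cap U}g_j(\pi,\mathbf a_j).$$

Nonnegative numbers satisfy $1-\prod_jg_j\le\sum_j[1-g_j]^+$. So the total variation distance between this conditional law and that of $\tilde\Pi$ is at most $\sum_{j\in\mathcal I\cap U}\Delta_j(\mathbf a_j)$.

Each term of this sum involves only one codeword, so the dependence among the active codewords plays no role in its mean. By the Cauchy–Schwarz inequality, (6) and (7), the terms with scores at most $\theta$ have total conditional mean

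$$\sum_{j\in U}\int1\{\rho_j^Z\le\theta\}\,\rho_j^Z\Delta_j\,d\mu_j^Z\le\sqrt{\theta\,\mathbb E[\,|\mathcal I|\mid Z]\,C}.$$

Average over $Z$ using Jensen's inequality, and bound the distance by one on the two exceptional events. ∎

### C. Proof of Theorem 1

Let $Z_s$ be the record after $s$ passes, and let $U$ be the set of users not yet stored. Given $\mathbf y$, a value of the record specifies the stored codewords and requires each other codeword to fail its own tests. Those tests are determined by the record. This is a product condition on the codebook, so $Z_s$ is admissible with the laws in step 2.

By Markov's inequality and (6), the mean number of inactive users stored in one pass is at most

$$\mathbb E\sum_{j\in U}\mu_j^Z(\rho_j^Z>\theta)\le k/\theta.$$

Each active user is stored at most once. This proves the storage bound.

For the same reason, there is a pass $s\le r$ in which the mean number of newly stored active users is at most $k/r$. Apply Lemma 1 with $Z=Z_{s-1}$. Its middle term is the probability that pass $s$ stores an active user, which is at most $k/r$.

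The protocol's output rule, applied to $\tilde\Pi$, is therefore an estimate based on $Z_{s-1}$ with error probability at most

$$p_{\rm err}+p_{\rm col}+k/r+\sqrt{\theta kC}.$$

The most probable active set given $Z_r$ does at least as well. ∎

### D. Proofs of Theorem 2 and Corollary 1

Write $\mathbf x_A$ for the transmitted codewords of the senders in $A$, $\mathcal C_A$ for their codebooks, and $N_A=\prod_{i\in A}N_i$. Let

$$\imath_A=\log\frac{p(\mathbf y\mid\mathbf x_A)}{p(\mathbf y)}.$$

By the law of large numbers, $\imath_A/m\to I(X_A;Y)$ in probability. We repeatedly use the following averaging fact. If a tuple $\mathbf x'_B$ consists of the transmitted codewords on $D\subseteq B$ and of untransmitted ones elsewhere, then

$$\mathbb E\big[p(\mathbf y\mid\mathbf x'_B)\mid\mathbf x_{[K]},\mathbf y\big]=p(\mathbf y\mid\mathbf x_D). \tag{8}$$

**Lemma 2.** *For $i\notin T$ and $D\subseteq T$, there is a set $B$ with $D\cup\{i\}\subseteq B\subseteq T\cup\{i\}$ and*

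$$f(B)-f(D)\le F_i(T)-F(T).$$

*Proof:* Let $A$ attain $F_i(T)$ and put $B=A\cup D\cup\{i\}$. Submodularity gives $f(B)-f(D)\le f(A\cup\{i\})-f(A\cap D)$, and $f(A\cap D)\ge F(T)$. ∎

**Lemma 3.** *For every $\epsilon>0$, $T\subseteq[K]$ and $i\notin T$, with probability tending to one,*

$$\frac{p(\mathbf y\mid\mathcal C_T)}{p(\mathbf y)}\ge e^{-m(F(T)+\epsilon)},\qquad \frac{p(\mathbf y\mid\mathbf x_i,\mathcal C_T)}{N_i\,p(\mathbf y)}\le e^{-m(F_i(T)-\epsilon)}.$$

*Proof:* Let $A=A(T)$. The ratio $p(\mathbf y\mid\mathcal C_A)/p(\mathbf y\mid\mathcal C_T)$ has mean at most one, so it is at most $m$ with probability tending to one. Also,

$$p(\mathbf y\mid\mathcal C_A)\ge p(\mathbf y\mid\mathbf x_A)/N_A.$$

The first bound follows from the convergence of $\imath_A/m$.

For the second bound, $p(\mathbf y\mid\mathbf x_i,\mathcal C_T)$ is an average over the $N_T$ tuples in $\mathcal C_T$. Group them by the set $A$ on which their messages are correct. By (8), the conditional mean of this average is at most

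$$\sum_{A\subseteq T}p(\mathbf y\mid\mathbf x_{A\cup\{i\}})/N_A.$$

Apply Markov's inequality and the convergence of $\imath_{A\cup\{i\}}/m$. ∎

*Converse.* We may assume $E>0$. Let $T$ attain the maximum in (5).

Cut the reading order whenever the current interval has accumulated $\lceil N_i/m\rceil$ codewords of some sender $i$. This gives $t\le Km+1$ banks. The messages are independent and uniform, so $p_{\rm col}=O(1/m)$.

The side information $Z=(\mathbf y,\mathcal C_T)$ is admissible with the original codeword laws. For $i\notin T$, the transmitted codeword has score

$$\frac{p(\mathbf y\mid\mathbf x_i,\mathcal C_T)}{N_i\,p(\mathbf y\mid\mathcal C_T)}.$$

By Lemma 3, this is at most $\theta=e^{-m(E-\delta/2)}$ with probability tending to one. Since $\theta KtPS\to0$, Lemma 1 shows that the receiver's success probability is within $o(1)$ of that of an estimate based on $Z$ alone.

It remains to show that every such estimate fails. If some wanted sender is outside $T$, its message is independent of $Z$, and we are done. This is always the case when $\mathcal D=[K]$.

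Otherwise, choose $d\in\mathcal D\setminus A(T)$, so that $d\in T$. Since $f$ has distinct values, $F_d(T\setminus\{d\})>F(T)$. The posterior probability of the true message of sender $d$ is

$$\frac{p(\mathbf y\mid\mathbf x_d,\mathcal C_{T\setminus\{d\}})}{N_d\,p(\mathbf y\mid\mathcal C_T)}.$$

By Lemma 3, this is exponentially small with probability tending to one. Hence every guess based on $Z$ succeeds with probability $o(1)$. This proves (b).

*Achievability.* Fix a small $\epsilon>0$. Quantize the input alphabets to finite sets so finely that each $I(X_A;Y)$ changes by less than $\epsilon/2$. The receiver works with the quantized codewords and the memoryless channel they induce. Identity (8) still holds, and a codeword with its index takes $O(m)$ bits.

Call a tuple indexed by $B$ *typical* if, for each $A\subseteq B$, its information density on $A$ is within $\epsilon m$ of $mI(X_A;Y)$. The transmitted tuple is typical with probability tending to one. By (8) and Markov's inequality, the mean number of typical tuples on $B$ that are correct exactly on $D$ is at most

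$$e^{m(f(B)-f(D)+2\epsilon)}. \tag{9}$$

Start with $T=\emptyset$. While $\mathcal D\not\subseteq A(T)$, choose $i\notin T$ with $F_i(T)-F(T)\le E$, which is possible by (5). Make one pass, and keep each codeword of sender $i$ that forms a typical tuple with some choice from the stored lists for $T$. Then add $i$ to $T$. With probability tending to one, every list contains its transmitted codeword.

A false codeword that is kept belongs to a typical tuple that is correct exactly on some $D\subseteq T$. Restrict that tuple to the set $B$ of Lemma 2 and apply (9). The mean number of false codewords kept is at most $2^Ke^{m(E+2\epsilon)}$. For $2\epsilon<\delta$, the lists fit in $e^{m(E+\delta)}$ bits with probability tending to one.

When $\mathcal D\subseteq A(T)$, search the lists for a typical tuple on $A(T)$. Every proper subset $D$ of $A(T)$ has $f(D)>f(A(T))$. For small $\epsilon$, (9) shows that the transmitted tuple is the only typical one with probability tending to one. This proves (a). ∎

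*Proof of Corollary 1.* Suppose $E=0$, and order the senders as in the achievability proof, continuing until $T=[K]$. At each step, Lemma 2 with $D=T$ gives $f(T\cup\{i\})\le f(T)$. This is (4).

Conversely, suppose (4) holds, and let $T\ne[K]$. Let $i$ be the first sender outside $T$. Add the senders $1,\dots,i$ to $A(T)$ in order. By (4) and submodularity, no addition increases $f$. Hence $F_i(T)\le F(T)$, and so $E=0$. ∎

### E. Proof of Theorem 3

For a product law $\mu$, let $\mu(V\mid\mathbf a_Q)$ denote the probability of $V$ when the coordinates in $Q$ are held fixed.

**Lemma 4.** *Let $\Omega$ be a measurable set in a finite product space, and let $d$ be a positive integer. Then $\Omega$ can be partitioned into a remainder $\Omega'$ and finitely many pieces $V$, each with a coordinate set $Q$ of size less than $d$. For all coordinate sets $J$ and all $\mathbf a$, these satisfy*

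$$\mu(V\mid\mathbf a_J)\le e^{|J|}\mu(V\mid\mathbf a_{J\cap Q}),\qquad\mu(\Omega'\mid\mathbf a_J)\le e^{|J|-d}. \tag{10}$$

*Proof:* Start with $\Omega'=\Omega$, and treat all coordinate sets $Q$ in order of nonincreasing size. For each one, put

$$H=\{\mathbf a:\mu(\Omega'\mid\mathbf a_Q)>e^{|Q|-d}\},$$

and remove the piece $V=\Omega'\cap H$ from $\Omega'$. The piece is empty if $|Q|\ge d$. After this step, $\mu(\Omega'\mid\mathbf a_Q)\le e^{|Q|-d}$ everywhere, and later removals preserve the inequality. This proves the second bound.

For a piece $V$ with set $Q$, we claim that

$$\mu(V\mid\mathbf a_{Q\cup J})\le e^{|J|}\mu(V\mid\mathbf a_Q).$$

This is trivial if $J\subseteq Q$. Otherwise $Q\cup J$ was treated before $Q$, so the left side is at most $e^{|Q|+|J|-d}$. On $H$, this is less than the right side. Off $H$, both sides vanish. Integrating out the coordinates in $Q\setminus J$ gives the first bound. ∎

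Fix $\mathbf y$. Each nonempty prefix of the announced string creates one new side of a rectangle, in the bank that spoke last. There are fewer than $2^{C+1}$ such sides. Partition each by Lemma 4 with $d=4C$. For a bank that has not spoken, use a single piece with $Q=\emptyset$.

Given $(\mathbf y,\mathcal I,\mathbf a_{\mathcal I})$, the inactive codewords have their original laws. By (10), the probability that $\mathcal G$ holds and the codebook meets some remainder is at most

$$2^{C+1}e^{k_0-4C}\le e^{-C}.$$

Exclude this event from now on.

After each announced bit, every bank lies in one piece of its current side. Call the product of these pieces the current *cell*, and let $L$ be the union of their coordinate sets. After the last bit, add the output $\hat{\mathcal I}$ to $L$, one bank at a time. This defines $C+t$ stages, and at each stage $|L|\le5tC$.

Initially $L$ is empty. Each stage alters $L$ within only one bank. On $\mathcal G$, it therefore changes $|L\cap\mathcal I|$ by at most $h$. If $|\hat{\mathcal I}\cap\mathcal I|\ge h$, there must be a stage at which

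$$h\le|L\cap\mathcal I|<2h. \tag{11}$$

Fix a stage and one of its cells $V$. The cell determines $L$ and the union $Q\subseteq L$ of the coordinate sets of its pieces. Multiplying (10) over the banks gives, on $\mathcal G$,

$$\mu(V\mid\mathbf a_{\mathcal I})\le e^{k_0}\mu(V\mid\mathbf a_{\mathcal I\cap Q}).$$

The event $\mathcal G$ depends only on $(\mathbf y,\mathcal I,\mathbf a_{\mathcal I})$. So, for $J\subseteq L$ with $h\le|J|<2h$,

$$\begin{aligned}
\Pr(\mathcal G,\ \mathbf a\in V,\ L\cap\mathcal I=J\mid\mathbf y)
&\le e^{k_0}\,\mathbb E\big[1\{J\subseteq\mathcal I,\ \rho_J\le\theta^{|J|}\}\,\mu(V\mid\mathbf a_{J\cap Q})\mid\mathbf y\big]\\
&\le e^{k_0}\theta^{|J|}\mu(V),
\end{aligned}$$

where the last step uses (1).

The cells of one stage are disjoint. Summing over the cells and over $J$, the probability that $\mathcal G$ and (11) both hold at that stage is at most

$$e^{k_0}\sum_{u\ge h}\binom{5tC}{u}\theta^u\le e^{k_0}\sum_{u\ge h}\zeta^u\le2e^{k_0}\zeta^h.$$

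A union bound over the stages completes the proof. ∎

Both corollaries use the following consequence. Fix $\eta>0$ and $0<\epsilon<b\le1$. Take $h=\lceil\eta k\rceil$, $k_0=\lceil2k\rceil$, and $t=\lceil4/\eta\rceil$ nearly equal intervals. In either activity model, the first condition in $\mathcal G$ holds with probability tending to one. Suppose that the second does too, with

$$\theta=\lambda^{b-\epsilon/2}. \tag{12}$$

If $PS\le k\lambda^{-b+\epsilon}$, pad the protocol to $C=\lceil tk\lambda^{-b+\epsilon}\rceil$ bits. Then $\zeta=O(\lambda^{\epsilon/2})$ and $C=O(k/\lambda)$, so the bound in Theorem 3 tends to zero. A receiver that outputs at most $2k$ users thus finds fewer than $h$ active ones.

### F. Proof of Corollary 2

*Converse.* Reveal the phases, the number of active users in each class, and all codewords and activities in the classes $c<c_*$. Conditioning on these leaves an instance of the model of Section II on the remaining users.

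Let $\mathbf r$ be the output with the revealed users subtracted. Then $\mathbf r\sim\mathcal{CN}(0,vI_m/m)$, where $v$ is determined by the revealed counts. With probability tending to one, $v=v_{c_*}+o(1)$ and $\Pr(J\subseteq\mathcal I)\le(2\lambda)^{|J|}$ for every $J$.

For a set $J$ of remaining active users with $h\le|J|<2h$, put

$$\mathbf u=\sum_{j\in J}x_j\mathbf a_j,\qquad\beta=\frac1v\sum_{j\in J}p_j\le(1+o(1))|J|\gamma=O(\eta).$$

The logarithm of the likelihood ratio in $\rho_J$ is $-m\log(1-\beta)+\xi$, where

$$\xi=\frac{m\|\mathbf r\|^2}{v}-\frac{m\|\mathbf r-\mathbf u\|^2}{v(1-\beta)}.$$

Each of the $m$ coordinates contributes $|G_1|^2-|G_2|^2$, for standard complex Gaussians with correlation $\sqrt{1-\beta}$. This quadratic form has eigenvalues $\pm\sqrt\beta$. Hence, for small $\eta$,

$$\mathbb Ee^{\eta\xi}=(1-\eta^2\beta)^{-m}\le e^{2\eta^2\beta m}.$$

It follows that $\Pr(\xi>2\eta\beta m+3k/\eta)\le e^{-3k}$. A union bound over at most $4^k$ subsets gives, simultaneously for all these $J$,

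$$\frac{\log\rho_J}{|J|}\le\log\lambda+(1+O(\eta))m\gamma+O(\eta^{-2}).$$

For all small $\eta$, this is (12) with $b=1-\alpha$. Since $\eta$ is arbitrary, (b) follows.

*Achievability.* Choose $\eta\in(0,1/2)$ with $(1-2\eta)^2\alpha>1$. Use one pass per class, strongest first, starting from the residual $\mathbf r=\mathbf y$. For each user in the current class, compute $z_j=\mathbf a_j^*\mathbf r$, and declare the user active if $|z_j|>(1-\eta)\sqrt{p_j}$. Accumulate $z_j\mathbf a_j$ over the declared users, and subtract this sum from $\mathbf r$ at the end of the pass.

Since $m=O(k\log n)$, precision $n^{-3}$ requires $O(k\log^2n)$ bits, and it adds only $o(1)$ to the residual. All bounds below hold in probability.

A standard real Gaussian $m\times d$ matrix has norm above $\sqrt m+\sqrt d+u$ with probability at most $e^{-u^2/2}$ [20]. Since $m=\Theta(k\log(n/k))$, a union bound shows that all submatrices of the codebook with at most $2k$ columns have norm $O(1)$.

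At the pass for class $c$, let $\mathbf r^0$ be the residual under perfect cancellation of the earlier classes, and let $z_j^0=\mathbf a_j^*\mathbf r^0$. Assume inductively that $\|\mathbf r-\mathbf r^0\|=o(1)$. There are three sources of error within the class.

- For an active user, $\mathbb E|z_j^0-x_j|^2=O(1/m)$. The sum of these squared errors is $O(k/m)=o(1)$.
- For an inactive user, $z_j^0$ is conditionally $\mathcal{CN}(0,\|\mathbf r^0\|^2/m)$, and $\|\mathbf r^0\|^2\to v_c$. Its magnitude exceeds $(1-2\eta)\sqrt{p_j}$ with probability at most $\lambda^{1+\delta}$, for some $\delta>0$. There are $o(k)$ such users, and their values $|z_j^0|^2$ sum to $o(1)$.
- By the norm bound, $\sum_{j\in J}|z_j-z_j^0|^2=o(1)$ uniformly over $|J|\le2k$. So only $o(k)$ of these perturbations exceed $\eta\sqrt{p_j}$.

The pass therefore makes $o(k)$ detection errors. The error in its coefficient estimates has norm $o(1)$ and at most $2k$ nonzero entries. The norm bound carries the induction to the next class. ∎

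### G. Proof of Corollary 3

Let $m_0$ and $m_1$ count the zeros and ones of $\mathbf y$. For a set $J$ with $\beta=|J|/k<1$, let $m_J$ count the positions covered by its codewords. The likelihood ratio $\Lambda(J)$ in $\rho_J$ is zero if $J$ covers a zero of $\mathbf y$. Otherwise,

$$\Lambda(J)=2^{m_J+\beta m_0}\,(2-2^\beta)^{m_1-m_J}. \tag{13}$$

Since $m/k\to\infty$, Hoeffding's inequality and a union bound show that, with probability tending to one,

$$m_0=m/2+o(m),\qquad m_J=m(1-2^{-\beta})+o(m)$$

simultaneously for all $J\subseteq\mathcal I$. On this event, the inequality $2-2^\beta\le2^{-\beta}$ gives

$$\log_2\Lambda(J)\le m(1+\beta)(1-2^{-\beta})+o(m). \tag{14}$$

*Converse.* We have $\rho_J\le\lambda^{|J|}\Lambda(J)$ and $1-2^{-\beta}\le\beta\log2$. For $\eta\le\beta\le3\eta$, (14) gives

$$\rho_J^{1/|J|}\le\lambda^{1-(1+4\eta)\alpha\log2}.$$

For small $\eta$, this is (12) with $b=1-\alpha\log2$, which proves the lower bound.

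*Achievability.* In one pass, store each codeword that covers no zero of $\mathbf y$ and has weight between $(1-\eta)mq$ and $(1+\eta)mq$. Each takes $O(\log^2n)$ bits. Since $mq\to\infty$, all but $o(k)$ active users are stored. An inactive user is stored with probability at most

$$2^{-(1-\eta)mq}=\lambda^{(1-\eta)\alpha\log2+o(1)}.$$

This gives the claimed memory as $\eta\to0$.

Now output any stored set $J'$ of size $\lceil(1-\eta)k\rceil$ with $\log_2\Lambda(J')\ge(1-\sqrt\eta)m$. By (13), active sets of this size have $\log_2\Lambda=m(1-O(\eta\log(1/\eta)))$. Such a set therefore exists for small $\eta$.

Consider a set $J'$ of this size with $d$ inactive members, and let $J=J'\cap\mathcal I$. Averaging over the inactive codewords gives

$$\mathbb E[\Lambda(J')\mid\mathcal I,\mathbf a_{\mathcal I},\mathbf y]=\Lambda(J).$$

Since $2^\beta\le1+\beta$ on $[0,1]$, (14) gives $\log_2\Lambda(J)\le m(1-d/k)+o(m)$. By Markov's inequality, $J'$ passes the final test with conditional probability at most $2^{-m(d/k-\sqrt\eta-o(1))}$.

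There are at most $2^k\binom nd\le2^{O(k)}\lambda^{-d}$ such sets. Their total probability is at most

$$\lambda^{(\alpha-1)d-\alpha\sqrt\eta\,k-o(k)}.$$

The sum of this bound over $d\ge2\alpha\sqrt\eta\,k/(\alpha-1)$ tends to zero. The output therefore has $O(\sqrt\eta\,k)$ errors. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎
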